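# Exact Bayesian Generalization Error in Deep Matrix Completion: Three Factors Outperform Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion is the task of estimating a low-rank matrix from some of its entries. A common model is a product of two or more matrices whose inner dimension $H$ exceeds the unknown true rank $r$. This model is singular, and none of the missing entries is identifiable in it. Its real log canonical threshold $\lambda$, which determines the Bayesian generalization error, is known for fully observed matrices but not for sparsely observed ones. In this paper, we determine it for factorizations of every depth, for sparse expanding patterns, and for almost every $N\times N$ true matrix of rank $r$. With $O(\lambda\log(2+\lambda/N)+N\log N)$ random entries, the threshold and its multiplicity equal those of the fully observed model, and the posterior recovers all missing entries at the parametric rate. Fewer than $\lambda$ entries never suffice. Consequently, up to a logarithm, two factors need $HN$ entries, whereas three or more factors need only $rN+H^2$.

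## 1 Introduction

Matrix factorization is a standard tool for predicting missing entries, for example in recommender systems (Salakhutdinov & Mnih, 2008). The unknown matrix $X$ is modeled by a product $W_L\cdots W_1$, that is, by a linear neural network. Since the true rank $r$ is unknown, the hidden widths are usually chosen larger than $r$. Experiments indicate that additional factors improve completion, and this has been attributed to the dynamics of gradient descent (Arora et al., 2019).

A redundant width has a severe consequence. Changing one missing entry of $X$ raises the rank by at most one, so the altered matrix still belongs to the model and fits the data equally well. Therefore, the likelihood determines no missing entry, however small the noise is. Bayesian inference with an ordinary smooth prior can succeed only if the correct completion occupies more parameter volume than all the wrong completions together.

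Singular learning theory measures such volumes by the real log canonical threshold (RLCT) $\lambda$. The same number gives the expected Bayesian generalization error $\lambda/n+o(1/n)$ (Watanabe, 2009). For fully observed matrices, it was found by Aoyagi & Watanabe (2005) for two factors and by Aoyagi (2024) for any depth. Their calculations use arbitrary row and column operations. These operations do not preserve an observation pattern, so the calculations do not extend to matrix completion.

In this paper, we prove that a sparse expanding pattern has exactly the RLCT and multiplicity of the fully observed model. We also prove that the posterior concentrates on the true matrix, including its unidentifiable entries. For uniformly random entries, we determine the required number up to a logarithm for every architecture, and with the exact leading constant when the RLCT is small. For instance, let $r=1$ and $H=\lfloor\sqrt N\rfloor$, and observe about $2N\log N$ random entries. With two factors, the posterior recovers none of the missing entries. With three factors, it recovers all of them.

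Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. The main theorem is proved in Appendix A and the other theorems in Appendix B.

## 2 Related Works

The RLCTs of fully observed linear networks are well understood. Pepin Lehalleur & Rimányi (2024) identified Aoyagi's value with half the codimension of the set of true parameters. Treisman (2026) rederived the two-factor case by counting arcs and by integrating over singular values. Among related models, Hayashi & Sawada (2024) bounded the RLCT of a network with partly supervised hidden units, and Drton et al. (2025) determined that of factor analysis at generic covariance matrices. Wang & Yang (2026) applied singular learning theory to matrix completion when the population loss is the full Frobenius error. In that setting no entry is permanently missing.

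Bayesian matrix completion has also been analyzed by PAC-Bayesian methods (Mai & Alquier, 2015; Alquier & Ridgway, 2020). Those bounds are non-asymptotic. However, they use priors designed to favor low rank, and they do not give exact recovery from a fixed pattern as the noise vanishes.

Our question is also an instance of the volume hypothesis, which says that most parameters fitting the data generalize (Chiang et al., 2023). Alexander et al. (2025) proved for matrix sensing that it fails as the width diverges, and that it holds under a normalized prior as the depth diverges. Yoshida et al. (2025) proved that a random exact interpolator generalizes once the sample size exceeds the codimension of the true parameter set. They require inputs with a continuous distribution, which excludes observations of individual entries. Our results concern fixed finite architectures and individual entries.

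## 3 Preliminaries

### 3.1 Framework of Bayesian Inference

Fix $L\ge2$ and widths $H_0,\dots,H_L$ with $H_0=H_L=N$. The parameter is $w=(W_1,\dots,W_L)$, where $W_k\in\mathbb R^{H_k\times H_{k-1}}$. The true matrix $X$ has rank $r\le\min_kH_k$. We write
$$\Delta(w)=W_L\cdots W_1-X,$$
and $\|\cdot\|$ denotes the Frobenius norm. The prior $\varphi$ is a smooth positive density on $\mathcal W_T=\{w:\max_k\|W_k\|\le T\}$, where $T$ is sufficiently large. A truncated Gaussian is an example.

A *pattern* is a set $E$ of matrix positions, and $P_E$ is the restriction to them. The data $Y_1,\dots,Y_n\in\mathbb R^E$ are independent with law $\mathcal N(P_EX,I)$. The model is $\mathcal N(P_E(W_L\cdots W_1),I)$. Thus $n\to\infty$ is the small-noise limit, and the entries outside $E$ are never seen.

Put $a(w)=\sqrt n\,P_E\Delta(w)$ and $\xi=\sqrt n(\bar Y-P_EX)$, which is standard normal. The posterior is
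$$\Pi_n(dw)\propto \exp\!\big(a(w)\cdot\xi-\tfrac12\|a(w)\|^2\big)\varphi(w)\,dw.$$
The free energy $F_n$ is the negative log marginal likelihood, and $nS_n$ is the negative log likelihood of the truth. The generalization error $G_n$ is the Kullback–Leibler divergence from the true distribution to the posterior predictive distribution.

### 3.2 Singular Learning Theory

Let $K$ and $g$ be nonzero nonnegative polynomials. By resolution of singularities (Watanabe, 2009),
$$\int_{\mathcal W_T}g\,\mathbf 1\{K\le\varepsilon^2\}\,dw\sim c\,\varepsilon^{\alpha}(\log1/\varepsilon)^{\beta}\qquad(\varepsilon\to0)\tag{1}$$
for some $c>0$, $\alpha$ and $\beta$, unless the integral vanishes for small $\varepsilon$.

**Definition 3.1 (RLCT of Matrix Completion).** For $g=1$ and $K=\|P_E\Delta\|^2$, write $\alpha=2\lambda_E$ and $\beta=\mu_E-1$. We call $\lambda_E$ the RLCT and $\mu_E$ its multiplicity. For the full pattern, we write $\lambda_{\rm F}$ and $\mu_{\rm F}$.

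Equivalently, $-\lambda_E$ is the largest pole of $\int K^z\varphi\,dw$, and $\mu_E$ is its order. A resolution of a polynomial has finitely many divisors, so these numbers are constant for large $T$. By a linear change of $W_1$ and $W_L$, the pair $(\lambda_{\rm F},\mu_{\rm F})$ depends on $X$ only through $r$.

**Theorem 3.1 (Watanabe, 2009).** We have $F_n=nS_n+\lambda_E\log n-(\mu_E-1)\log\log n+O_p(1)$ and $\mathbb E[G_n]=\lambda_E/n+o(1/n)$.

**Theorem 3.2 (Aoyagi, 2024; Pepin Lehalleur & Rimányi, 2024).** Let $d_0\le\dots\le d_L$ be the numbers $H_k-r$ in increasing order. Then
$$2\lambda_{\rm F}=r(2N-r)+\frac{d_0^2}{2}+\min\sum_{k=1}^L\Big(\frac{e_k^2}{2}+e_k(d_k-d_0)\Big),$$
where the minimum is over nonnegative integers with $e_1+\dots+e_L=d_0$.

Aoyagi (2024) also gives $\mu_{\rm F}$. We put
$$\psi(\varepsilon)=\varepsilon^{2\lambda_{\rm F}}\log^{\mu_{\rm F}-1}(e+1/\varepsilon),$$
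which is the order of the volume of $\{\|\Delta\|\le\varepsilon\}$. Note that $\psi(t\varepsilon)\le t^{2\lambda_{\rm F}}\psi(\varepsilon)$ for $t\ge1$.

## 4 Main Theorem

We regard $E$ as a bipartite graph on the rows and columns, and $\Gamma(S)$ is the set of neighbors of $S$. A nonempty family of $m$-element subsets of $\{1,\dots,N\}$ is *balanced* if all elements lie in equally many members. A partition is an example.

**Definition 4.1 (Expanding Pattern).** The pattern $E$ is *$q$-expanding* if, for some $1\le m\le N/q$, there are balanced families $\mathcal R$ and $\mathcal J$ of $m$-element sets of rows and columns such that
$$|\Gamma(S)\cap J|\ge|S|+\tfrac12\min(|S|,m-|S|)\qquad\text{for all }R\in\mathcal R,\ J\in\mathcal J,\ S\subset R.\tag{2}$$

Below, "almost every $X$" means $X=xy^\top$ for Lebesgue-almost every $x,y\in\mathbb R^{N\times r}$. For $r=0$ it means $X=0$.

**Theorem 4.1 (Main Theorem).** Let $E$ be $q$-expanding with $q\ge500(1+\lambda_{\rm F}/N)$. Then, for almost every $X$,
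$$\lambda_E=\lambda_{\rm F},\qquad\mu_E=\mu_{\rm F}.$$
Moreover, there is a constant $C$ such that, for all $\varepsilon>0$,
$$\Phi_X(\varepsilon):=\int_{\mathcal W_T}\Big(1+\frac{\|\Delta\|^4}{\varepsilon^4}\Big)\mathbf 1\{\|P_E\Delta\|\le\varepsilon\}\,dw\le C\psi(\varepsilon).\tag{3}$$

Inequality (3) controls the missing entries as well as the observed ones. It has the following statistical consequence.

**Theorem 4.2 (Bayesian Generalization Error in Matrix Completion).** Under the assumption of Theorem 4.1, for almost every $X$,
$$\mathbb E[G_n]=\frac{\lambda_{\rm F}}n+o\Big(\frac1n\Big),\qquad \mathbb E\int\|W_L\cdots W_1-X\|^2\,\Pi_n(dw)=O\Big(\frac1n\Big).$$

Random patterns satisfy the assumption. In the next theorem, the architecture and $r$ may depend on $N$.

**Theorem 4.3 (Random Patterns).** For every $\delta>0$ there is $C_\delta$ with the following property. Let each position belong to $E$ independently with probability $p$, where
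$$pN^2\ge\max\big\{(1+\delta)N\log N,\ C_\delta\,\lambda_{\rm F}\log(2+\lambda_{\rm F}/N)\big\}.$$
Then $E$ satisfies the assumption of Theorem 4.1 with probability tending to one as $N\to\infty$.

**Theorem 4.4 (Converse).** The following hold for every pattern $E$.

1. For almost every $X$, we have $\lambda_E\le|E|$.
2. If some row has no observed entry, then $\lambda_E\le\lambda_{\rm F}-r/2$.
3. If $\lambda_E<\theta\lambda_{\rm F}$, then $\Pi_n(\|\Delta\|\le n^{-\theta/2})\to0$ in probability. In particular, both conclusions of Theorem 4.2 fail when $\lambda_E<\lambda_{\rm F}$.
4. Let $L=2$, and let every row and column have at most $H_1/2-1$ observed entries. Then, for every $X$, every $(i,j)\notin E$ and every $t_n\to0$, we have $\Pi_n(|\Delta_{ij}|\le t_n)\to0$ in probability.

## 5 Discussion

We examine the results from four viewpoints and then describe their limits.

First, we consider the number of entries. Let $r\ge1$. If $pN^2\le(1-\delta)\max(\lambda_{\rm F},N\log N)$, then with high probability either $|E|<\lambda_{\rm F}$ or some row is empty. The latter is the familiar coupon-collector obstruction (Candès & Tao, 2010). Hence Theorem 4.3 is optimal up to a factor $O(\log(2+\lambda_{\rm F}/N))$. If $\lambda_{\rm F}=o(N\log N/\log\log N)$, there is a sharp threshold at $N\log N$ entries.

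Second, we compare depths. Let all hidden widths equal $H$, where $1\le r\le H\le N$. Theorem 3.2 gives
$$2\lambda_{\rm F}=(H+r)N-\lfloor(H+r)^2/4\rfloor\qquad(L=2),$$
$$\tfrac12(H-r)^2\le2\lambda_{\rm F}-r(2N-r)\le(H-r)^2\qquad(L\ge3).$$
Combining these with Theorems 4.2–4.4, we obtain the following.

**Corollary 5.1 (Effect of Depth).** Up to a factor $O(\log N)$, the number of random entries required for the conclusions of Theorem 4.2 is $HN$ for $L=2$ and $rN+H^2$ for every $L\ge3$. If $r$ is fixed, $H=\lfloor\sqrt N\rfloor$ and $p=(1+\delta)\log N/N$, then with high probability the posterior is consistent for all missing entries when $L\ge3$, and for none of them when $L=2$.

The reason is the cost of losing rank. With two factors, removing a redundant unit imposes about $N$ conditions. With three, the middle factor can drop to rank $r$ under only $(H-r)^2$ conditions. Thus, depth helps matrix completion through the parameterization alone, with no optimization algorithm involved.

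Third, we consider noiseless data. Draw $w$ from the prior until $\|P_E\Delta\|\le\varepsilon$. By (3), the accepted draw satisfies $\mathbb E\|\Delta\|^4=O(\varepsilon^4)$. Therefore, the volume hypothesis holds for these patterns as the tolerance tends to zero.

Fourth, we consider model selection. By Theorems 3.1 and 4.1, $F_n-nS_n$ has the same expansion as in the fully observed model, including the $\log\log n$ term. For candidate models that satisfy our assumption, the singular BIC (Drton & Plummer, 2017) can therefore use the known coefficients unchanged.

Several problems remain. We treat square matrices, compactly supported priors, and almost every true matrix. The constants depend on $N$ and $X$, so we do not quantify how small the noise must be. We do not know whether the factor $\log(2+\lambda_{\rm F}/N)$ can be removed. Finally, we make no claim about the cost of sampling from the posterior.

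## 6 Conclusion

We determined the RLCT and its multiplicity for matrix completion with any number of factors on sparse expanding patterns. The posterior recovers the missing entries at the parametric rate although they are not identifiable. The required number of random entries is governed by the RLCT, and a third factor reduces it from about $HN$ to about $rN+H^2$.

## A Proof of Main Theorem

Constants in $\lesssim$, $\asymp$ and $O(1)$ may depend on the dimensions, on $E$, and on the fixed bounded sets in use. They do not depend on $\varepsilon$, or on the matrices and vectors being varied.

We attach an ellipsoid to each row. Expansion makes it expensive for these ellipsoids to differ, so the volume is governed by a single ellipsoid, as in the fully observed model. This settles the case of a zero true matrix and fixed inner factors. We then average over the true matrix and integrate over the inner factors.

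### A.1 Ellipsoids

For positive definite $D\times D$ matrices, put $\mathcal E(A)=\{z:zz^\top\preceq A\}$ and $\ell(A)=\frac12\log\det A$. Define
$$\rho^+(A,A')=\tfrac12\sum_k\log_+\operatorname{eig}_k(A'^{-1}A),\qquad\rho(A,A')=\rho^+(A,A')+\rho^+(A',A),$$
where $\log_+=\max(\log,0)$. By eigenvalue interlacing, $\rho^+(A,A')$ is the maximum of $\frac12\log(\det A|_F/\det A'|_F)$ over subspaces $F$. Hence $\rho^+$ increases with $A$ and satisfies the triangle inequality, and $\rho$ is a $GL_D$-invariant metric (see Bhatia, 2007). Simultaneous diagonalization gives $A\preceq e^{2\rho(A,A')}A'$ and
$$\ell(A)-\ell(A')=\rho^+(A,A')-\rho^+(A',A),\qquad\operatorname{vol}(\mathcal E(A)\cap\mathcal E(A'))\lesssim e^{\ell(A)-\rho^+(A,A')}.\tag{4}$$

The measure $d\nu=(\det A)^{-(D+1)/2}dA$ is also invariant. Write $A=O\operatorname{diag}(e^{2\alpha_k})O^\top$ with $\alpha_1\ge\dots\ge\alpha_D$. Then $d\nu$ is proportional to $\prod_{k<l}\sinh(\alpha_k-\alpha_l)\,d\alpha\,dO$, where $dO$ is Haar measure (Muirhead, 1982). We have
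$$\prod_{k<l}\sinh(\alpha_k-\alpha_l)\le\exp\sum_k(D+1-2k)\alpha_k,\tag{5}$$
and the two sides are comparable when all gaps $\alpha_k-\alpha_{k+1}$ are at least $1$.

Fix a maximal $1$-separated set $\mathcal A$ for $\rho$. The open balls of radius $1/2$ around its points are disjoint and have equal measure. Since $|D+1-2k|\le D-1$, we have, uniformly in $A$,
$$\sum_{A'\in\mathcal A}e^{-D\rho(A,A')}\lesssim\int e^{-D\rho(I,A')}d\nu(A')\lesssim\int e^{-\sum_k|\alpha_k|}d\alpha\lesssim1.\tag{6}$$

For $\sigma_1\ge\dots\ge\sigma_D\ge0$, put $\Sigma=\operatorname{diag}(e^{\sigma_l})$ and $\sigma_l=0$ for $l>D$. Define
$$\Psi_h(\sigma)=\exp\Big(-\sum_l(h-\lfloor l/2\rfloor)\sigma_l\Big)\prod_{l\text{ odd}}(1+\sigma_l-\sigma_{l+1}).$$
Thus $\Psi_h=(\det\Sigma)^{-h}\Psi_0$. A bounded change of $\sigma$ changes $\Psi_h$ by a bounded factor.

**Lemma A.1.** For every fixed $C\ge1$, we have $\nu\{C^{-1}I\preceq A\preceq C\Sigma^2\}\lesssim\Psi_0(\sigma)$, and the number of points of $\mathcal A$ in this set obeys the same bound. For sufficiently large $C$, we have $\nu\{I\preceq A\preceq C\Sigma^2\}\gtrsim\Psi_0(\sigma)$.

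*Proof.* Put $\omega_{lk}=\min(1,e^{\sigma_l-\alpha_k})$. Call a matrix *dominated* if its $(l,k)$ entry is $O(\omega_{lk})$ for all $l,k$. Up to the values of the constants, $A\preceq C\Sigma^2$ says that $O$ is dominated. Since $\omega_{lk}$ is nondecreasing in $k$, right multiplication by a bounded upper triangular matrix preserves domination.

A standard Gaussian matrix factors as $Z=OQ$, where $O$ is Haar distributed and $Q$ is upper triangular and independent of $O$. If $O$ is dominated and $\|Q\|\le1$, then $Z$ is dominated. Hence the Haar probability of domination is $\lesssim\prod_{l,k}\omega_{lk}$.

Conversely, suppose that $\alpha_k\le\sigma_k+O(1)$ for all $k$. The event that $|(Z-I)_{lk}|\le\omega_{lk}/(2D)$ for all $l,k$ has probability $\gtrsim\prod_{l,k}\omega_{lk}$. On this event $Z$ is dominated and $Q^{-1}$ is bounded, so $O$ is dominated.

The product of $\prod_{l,k}\omega_{lk}$ and the right side of (5) equals $\prod_ke^{f_k(\alpha_k)}$, where
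$$f_k(t)=\sum_{l\le D}\min(t,\sigma_l)-(2k-1)t.$$
On $t\ge0$, this function has slope at least $1$ below $\sigma_{2k}$ and at most $-1$ above $\sigma_{2k-1}$. In between, it equals $\sum_{l\ge2k}\sigma_l$. Integrating over $\alpha_k\ge-\frac12\log C$ gives the upper bound. Applying it with a larger $C$ bounds the number of points of $\mathcal A$.

For the lower bound, integrate over $\alpha_k\in2(D-k)+[\sigma_{2k},\sigma_{2k-1}+1]$. There the gaps are at least $1$, we have $0\le\alpha_k\le\sigma_k+O(1)$, and $f_k$ is within $O(1)$ of its maximum on $t\ge0$. ∎

### A.2 The Cost of Unequal Ellipsoids

Let $E$ be $q$-expanding. By (2) and Hall's theorem, every block $R\times J$ has a perfect matching. Hence every column has a neighbor in every $R\in\mathcal R$, and every row has one in every $J\in\mathcal J$. Since the families are balanced, all degrees are at least $N/m\ge q$.

Given $z_1,\dots,z_N\in\mathbb R^D$, put
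$$A_i=I+\sum_{j\in\Gamma(i)}z_jz_j^\top,\qquad\ell_i=\ell(A_i)$$
for each row $i$. For a set $S$ of rows, let $\tau(S)$ be the length of a minimum spanning tree on $S$ for the distances $\rho(A_i,A_{i'})$. Fix $R\in\mathcal R$ and a row $i_0$, and put $R^+=R\cup\{i_0\}$. For each column $j$, define
$$p_j=\min_{i,i'\in R^+\cap\Gamma(j)}\{\ell_i-\rho^+(A_i,A_{i'})\}.$$

**Lemma A.2.** We have
$$\sum_{j=1}^Np_j\le\frac Nm\sum_{i\in R}\ell_i-\frac q{81}\tau(R^+)+O(1).$$

*Proof.* Fix $J\in\mathcal J$ and a perfect matching $i\mapsto j(i)$ from $R$ to $J$. Write $i\to i'$ if $i'\in R^+$ is adjacent to $j(i)$. Put $g_i=\ell_i-p_{j(i)}$ and $g=\sum_{i\in R}g_i$. Then $g_i\ge0$, and
$$g_i\ge\rho^+(A_i,A_{i'})\ge\ell_i-\ell_{i'}\qquad\text{whenever }i\to i'.$$
For $S\subset R$, let $\partial S$ be the set of $i\in R\setminus S$ with $i\to i'$ for some $i'\in S$. Condition (2) says that $|\partial S|\ge\frac12\min(|S|,m-|S|)$.

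*Step 1: the volumes.* Let $S_t=\{i\in R:\ell_i\le t\}$, and let $\ell_*$ be a median of $(\ell_i)_{i\in R}$. If $i\in\partial S_t$, then $\ell_i-g_i\le t<\ell_i$. Therefore
$$g\ge\int|\partial S_t|\,dt\ge\frac12\int\min(|S_t|,m-|S_t|)\,dt=\frac12\sum_{i\in R}|\ell_i-\ell_*|.$$
Put $b_i=2g_i+|\ell_i-\ell_*|$, so that $\sum_ib_i\le4g$. For $i\to i'$ with $i'\in R$, identity (4) gives
$$\rho(A_i,A_{i'})=2\rho^+(A_i,A_{i'})-\ell_i+\ell_{i'}\le b_i+b_{i'}.$$

*Step 2: the tree on $R$.* For $t>0$, join the pairs in $R$ at distance at most $t$, and let $c_t$ be the number of components. Kruskal's algorithm gives $\tau(R)=\int_0^\infty(c_t-1)\,dt$.

Let $Z_t=\{i:b_i>t/2\}$, and let $c'\ge c_t-|Z_t|$ be the number of components disjoint from $Z_t$. If $S$ is a union of such components, then $\partial S\subset Z_t$ by Step 1. Taking $\lfloor c'/2\rfloor$ of them gives $|Z_t|\ge\frac12\lfloor c'/2\rfloor\ge(c'-1)/4$. Thus $c_t-1\le5|Z_t|$, and
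$$\tau(R)\le10\sum_ib_i\le40g.$$

*Step 3: the extra row.* Choose $i\in R$ with $i\to i_0$. Then $\rho^+(A_i,A_{i_0})\le g$. Every column has a neighbor in $R$, so $A_{i_0}\preceq A_R:=\sum_{k\in R}A_k$. It follows that
$$\rho^+(A_{i_0},A_i)\le\rho^+(A_R,A_i)=\ell(A_R)-\ell_i.$$
Build $A_R$ by adding its terms along a minimum spanning tree rooted at $i$. When a child $k$ of $k'$ is added, the partial sum is already at least $A_{k'}$. Hence $\ell$ increases by at most
$$\tfrac12\log\det(I+A_{k'}^{-1}A_k)\le\rho^+(A_k,A_{k'})+O(1).$$
Therefore $\ell(A_R)-\ell_i\le\tau(R)+O(1)$, and
$$\tau(R^+)\le2\tau(R)+g+O(1)\le81g+O(1).$$

Finally, $g=\sum_{i\in R}\ell_i-\sum_{j\in J}p_j$. Average over $J\in\mathcal J$ and multiply by $N/m\ge q$. ∎

### A.3 Estimates for Fixed Inner Factors

In the next two lemmas, we pad the middle matrix with zeros so that it is square and large enough. This only adds bounded dummy coordinates to $U$ and $V$. By rotating these coordinates, we also assume that the middle matrix is diagonal, with nonnegative decreasing entries. The matrices $U$ and $V$ have $N$ rows.

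**Lemma A.3.** Let $E$ be $q$-expanding with $q\ge81(D+4)$. Let $M$ have singular values $s_1\ge s_2\ge\cdots$, and put $\sigma_l=\log_+(s_l/\varepsilon)$ for $l\le D$. For $U$ and $V$ ranging over fixed balls,
$$\iint\Big(1+\frac{\|UMV^\top\|^4}{\varepsilon^4}\Big)\mathbf 1\{\|P_E(UMV^\top)\|\le\varepsilon\}\,dU\,dV\lesssim\Big(1+\frac{s_{D+1}}\varepsilon\Big)^4\Psi_N(\sigma).$$

*Proof.* It suffices to prove this with $\|UMV^\top\|$ replaced by the absolute value of one entry $(i_0,j_0)$. Let $u_i$ and $v_j$ consist of the first $D$ coordinates of the rows of $U$ and $V$. Put $z_j=\Sigma v_j$ and $\chi=1+s_{D+1}/\varepsilon$. Since $|s_l/\varepsilon-e^{\sigma_l}|\le1$ for $l\le D$,
$$(UMV^\top)_{ij}/\varepsilon=u_i\cdot z_j+O(\chi).\tag{7}$$
Define $A_i$ as in Section A.2. Then $I\preceq A_i\preceq C\Sigma^2$.

Fix $V$ and the remaining coordinates of $U$. Two values of $u_i$ allowed by the constraint differ by a bounded vector $u$ with $|u\cdot z_j|\lesssim1$ for all $j\in\Gamma(i)$. Thus $u^\top A_iu\lesssim1$, and the allowed values have volume $\lesssim e^{-\ell_i}$. Since $\mathcal R$ is balanced, some $R\in\mathcal R$ satisfies $\frac Nm\sum_{i\in R}\ell_i\le\sum_{i=1}^N\ell_i$. Choose the first such $R$. The volume of the allowed $U$ is then
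$$\lesssim\exp\Big(-\frac Nm\sum_{i\in R}\ell_i\Big).\tag{8}$$

Put $\tau=\tau(R^+)$. The column $j_0$ has a neighbor $i\in R$, so $z_{j_0}z_{j_0}^\top\preceq A_i\preceq e^{2\tau}A_{i_0}$. The constraint and (7) give $u_{i_0}^\top A_{i_0}u_{i_0}\lesssim\chi^2$. By (7) again, the integrand is $\lesssim\chi^4e^{4\tau}$.

For $i\in R^+$, let $\hat A_i$ be the first point of $\mathcal A$ within distance $1$ of $A_i$. Partition the values of $V$ into cells according to $R$ and $(\hat A_i)_{i\in R^+}$. On a cell, $\tau$, all $p_j$, and the $\ell_i$ with $i\in R^+$ vary by $O(1)$. Moreover, $z_j\in\mathcal E(e^2\hat A_i)$ for every $i\in R^+\cap\Gamma(j)$. By (4), the cell has volume $\lesssim(\det\Sigma)^{-N}\exp\sum_jp_j$.

By (8) and Lemma A.2, the cell contributes
$$\lesssim\chi^4(\det\Sigma)^{-N}e^{(4-q/81)\tau}\lesssim\chi^4(\det\Sigma)^{-N}\sum_{\mathcal T}\prod_{\{i,i'\}\in\mathcal T}e^{-D\rho(\hat A_i,\hat A_{i'})},$$
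where $\mathcal T$ runs over the spanning trees on $R^+$. For each $R$ and $\mathcal T$, root the tree at $i_0$ and sum out the leaves one at a time by (6). What remains is the number of possible $\hat A_{i_0}$, which is $\lesssim\Psi_0(\sigma)$ by Lemma A.1. ∎

Next, we prove a matching lower bound for the fully observed model. Let $B$ have singular values $\beta_1\ge\beta_2\ge\cdots$, and fix $1\le k\le N-r$. Put
$$\gamma_l=\log_+(\beta_{r+l}/\varepsilon)\quad(1\le l\le k),\qquad\Theta(B,\varepsilon)=\varepsilon^{r(2N-r)}\Psi_{N-r}(\gamma).$$
Let $X^\circ=\operatorname{diag}(I_r,0)$. Conditions on $\beta_r$ are omitted when $r=0$.

**Lemma A.4.** Suppose that $\beta_1\lesssim1$, $\beta_r\gtrsim1$ and $\beta_{r+k}\le\varepsilon\lesssim1$. For a sufficiently large constant $C$,
$$\operatorname{vol}\{(U,V):\|U\|,\|V\|\le C,\ \|UBV^\top-X^\circ\|\le C\varepsilon\}\gtrsim\Theta(B,\varepsilon).$$

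*Proof.* Separate the first $r$ hidden coordinates from the others:
$$UBV^\top=U_1B_1V_1^\top+U_2B_2V_2^\top.\tag{9}$$
Write $U_2=[P;Q]$ and $V_2=[P';Q']$, where $P$ and $P'$ are the top $r$ rows. Let $P$ and $P'$ range over a small fixed ball. The Schur complement of the upper left $r\times r$ block of $X^\circ-U_2B_2V_2^\top$ is
$$-QB_2\Omega Q'^\top,\qquad\Omega=I+P'^\top(I-PB_2P'^\top)^{-1}PB_2.$$
Since $\Omega$ is close to $I$, the substitution $Q''=Q'\Omega^\top$ changes volumes by a bounded factor.

Let $\bar U$ and $\bar V$ be the first $k$ columns of $Q$ and $Q''$. Put $h=N-r$ and $\Sigma=\operatorname{diag}(e^{\gamma_l})_{l\le k}$. For bounded $Q$ and $Q''$, the Schur complement is $O(\varepsilon)$ whenever $\|\bar U\Sigma\bar V^\top\|\lesssim1$.

Since $h\ge k$, the Wishart formula (Muirhead, 1982) shows that $\bar V\mapsto A=\Sigma\bar V^\top\bar V\Sigma$ sends Lebesgue measure to a constant times $(\det\Sigma)^{-h}(\det A)^{h/2}d\nu(A)$. Restrict to $I\preceq A\preceq C\Sigma^2$, and require $u^\top Au\le1$ for each row $u$ of $\bar U$. Then $\bar U$, $\bar V$ and $\bar U\Sigma\bar V^\top$ are bounded. The volume of these $\bar U$ is a constant times $(\det A)^{-h/2}$. By Lemma A.1 in dimension $k$, the selected pairs $(U_2,V_2)$ have volume $\gtrsim\Psi_h(\gamma)$.

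For each selected pair, $X^\circ-U_2B_2V_2^\top$ is within $O(\varepsilon)$ of a matrix $x'y'^\top$. Here $x',y'\in\mathbb R^{N\times r}$ are bounded, and the top block of $y'$ is $I_r$. Let the top block $\Lambda$ of $V_1$ range near $I_r$. Take the other rows of $V_1$ within $\varepsilon$ of those of $y'\Lambda$, and take $U_1$ within $\varepsilon$ of $x'\Lambda^{-\top}B_1^{-1}$. These choices have volume $\gtrsim\varepsilon^{r(2N-r)}$, and they make (9) equal to $X^\circ+O(\varepsilon)$. ∎

### A.4 Completion of the Proof

Put $D=\lfloor4\lambda_{\rm F}/N\rfloor+2$ and $k=D-2r$. Since $2\lambda_{\rm F}\ge r(2N-r)\ge rN$, we have $k\ge2$. The assumption gives $N\ge q\ge81(D+4)$. Hence $k\le N-r$, and
$$\kappa:=\sum_{l=1}^D(N-\lfloor l/2\rfloor)\ge\tfrac34DN>2\lambda_{\rm F}+4.\tag{10}$$
Write $W_L\cdots W_1=UBV^\top$, with $U=W_L$, $V=W_1^\top$ and $B=W_{L-1}\cdots W_2$. Let $w'=(W_2,\dots,W_{L-1})$. For $L=2$, we have $B=I$, and integration over $w'$ means evaluation at one point. Fix an integer $T$.

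*Step 1: the inner product has rank at least $r$.* Let $r\ge1$. Let $\mathcal I$ be the set of polynomials on $\mathbb R^E$ that vanish at $P_EW$ whenever $\operatorname{rank}W\le r-1$. These points form a polynomial image of $\mathbb R^{2(r-1)N}$, and $|E|\ge qN>2rN$. Thus $\mathcal I\ne\{0\}$.

Suppose that every member of $\mathcal I$ also vanished at $P_EW$ for all $W$ of rank $r$. Then $\mathcal I$ would be invariant under translation along each coordinate, because changing one entry raises the rank by at most one. This would force $\mathcal I=\{0\}$. Hence there is $f\in\mathcal I$ with $f(P_E(xy^\top))\ne0$ for almost every $(x,y)$.

Let $\mathcal K$ be a compact set of such pairs. For small $\varepsilon$, the conditions $(x,y)\in\mathcal K$, $w\in\mathcal W_T$ and $\|P_E\Delta\|\le\varepsilon$ keep $|f(P_E(UBV^\top))|$ away from zero. By compactness, the $r$-th singular value of $UBV^\top$ is bounded below. Since $U$ and $V$ are bounded, $\beta_r\ge c$ for some $c>0$. Let $\mathcal U$ be the set of $w'$ whose factors have norm at most $T$ and for which $\beta_r\ge c$.

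*Step 2: averaging over the true matrix.* We have
$$\Delta=[x,U]\,M\,[y,V]^\top,\qquad M=\operatorname{diag}(-I_r,B).$$
Thus Lemma A.3 applies to the integral over $(x,y,U,V)$. For $w'\in\mathcal U$, the first $2r$ singular values of $M$ are $\asymp1$, and $s_{2r+l}\asymp\beta_{r+l}$ for $l\ge1$. Since $\sum_{l\le2r}(N-\lfloor l/2\rfloor)=r(2N-r)$, the definition of $\Psi$ gives $\Psi_N(\sigma)\asymp\Theta(B,\varepsilon)$. Therefore
$$\int_{\mathcal K}\Phi_{xy^\top}(\varepsilon)\,dx\,dy\lesssim\int_{\mathcal U}\Big(1+\frac{\beta_{r+k}}\varepsilon\Big)^4\Theta(B,\varepsilon)\,dw'.\tag{11}$$

*Step 3: integration over the inner factors.* By Lemma A.4, there is a fixed $T'$ such that, for all $\varepsilon\lesssim1$,
$$\int_{\mathcal U\cap\{\beta_{r+k}\le\varepsilon\}}\Theta(B,\varepsilon)\,dw'\lesssim\operatorname{vol}\{w\in\mathcal W_{T'}:\|W_L\cdots W_1-X^\circ\|\le C\varepsilon\}\lesssim\psi(\varepsilon).\tag{12}$$
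Divide the rest of $\mathcal U$ into the regions $e^{t-1}\varepsilon<\beta_{r+k}\le e^t\varepsilon$, for $t=1,2,\dots$. On a nonempty region, $e^t\varepsilon\lesssim1$. Replacing $\varepsilon$ by $e^t\varepsilon$ there lowers each of $\gamma_1,\dots,\gamma_k$ by $t+O(1)$. Hence
$$\Theta(B,\varepsilon)\lesssim t\,e^{-\kappa t}\,\Theta(B,e^t\varepsilon).$$
Apply (12) at the scale $e^t\varepsilon$. By (10), the right side of (11) is
$$\lesssim\psi(\varepsilon)\Big(1+\sum_{t\ge1}t\,e^{(4+2\lambda_{\rm F}-\kappa)t}\Big)\lesssim\psi(\varepsilon).$$

*Step 4: individual true matrices.* Fatou's lemma gives $\liminf_{\varepsilon\to0}\Phi_{xy^\top}(\varepsilon)/\psi(\varepsilon)<\infty$ for almost every $(x,y)\in\mathcal K$. By (1), applied with $g=1$ and $g=\|\Delta\|^4$, this ratio has a limit in $[0,\infty]$. The limit is therefore finite. For $\varepsilon$ bounded away from zero, $\Phi_X$ is bounded above and $\psi$ is bounded below. Taking countably many $\mathcal K$ and $T$ proves (3) for almost every $X$ and all $T$.

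Finally, $\{\|\Delta\|\le\varepsilon\}\subset\{\|P_E\Delta\|\le\varepsilon\}$, and the smaller set has volume $\asymp\psi(\varepsilon)$ as $\varepsilon\to0$. By (3), so does the larger set. Thus $(\lambda_E,\mu_E)=(\lambda_{\rm F},\mu_{\rm F})$. ∎

## B Proofs of the Other Theorems

Put $\varepsilon_n=n^{-1/2}$. Restricting to $\|a\|\le1$ shows that the normalizing constant of the posterior is
$$\gtrsim e^{-\|\xi\|}\operatorname{vol}\{w\in\mathcal W_T:\|P_E\Delta\|\le\varepsilon_n\}.\tag{13}$$

### B.1 Proof of Theorem 4.2

The first claim follows from Theorems 3.1 and 4.1. For the second, put $f=\|\Delta\|/\varepsilon_n$. Summing (3) over the shells $t-1\le\|a\|<t$ gives
$$\int_{\mathcal W_T}(1+f^4)e^{-\|a\|}dw\lesssim\sum_{t\ge1}e^{-t}t^4\psi(t\varepsilon_n)\lesssim\psi(\varepsilon_n).\tag{14}$$
We use the inequality $f^2\le f^4e^{-2\|a\|}+e^{2\|a\|}$.

For the first term, note that
$$\mathbb E\big[e^{\|\xi\|}e^{a\cdot\xi-\|a\|^2/2}\big]=\mathbb E\,e^{\|\xi+a\|}\lesssim e^{\|a\|}.$$
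By (13) and (14), the expected posterior mean of this term is $O(1)$.

For the second term, $\|a\|\ge4\|\xi\|$ implies $a\cdot\xi-\|a\|^2/2\le-\|a\|^2/4$. By (13) and (14) again,
$$\int e^{2\|a\|}d\Pi_n\lesssim e^{8\|\xi\|}+\frac{e^{\|\xi\|}}{\psi(\varepsilon_n)}\int_{\mathcal W_T} e^{2\|a\|-\|a\|^2/4}dw\lesssim e^{8\|\xi\|}.$$
This has finite expectation. Hence $\mathbb E\int f^2d\Pi_n=O(1)$. ∎

### B.2 Proof of Theorem 4.3

In this proof, constants depend only on $\delta$. Put $q=\lceil500(1+\lambda_{\rm F}/N)\rceil$, $d=pN$ and $m=\lfloor N/q\rfloor$. For any prescribed $C'$, a suitable $C_\delta$ ensures that $d\ge C'q\log q$ for large $N$. Since also $d\ge\log N$, we have $d/q\to\infty$. In particular, $N/q\to\infty$ and $m\ge N/(2q)$.

Because $d\ge(1+\delta)\log N$, Chernoff's bounds show that, with high probability, all degrees lie in $[cd,4d]$ for some $c=c(\delta)\in(0,1)$.

*Step 1: the families.* We split the vertices by the local lemma, a device used for random graphs by Hefetz et al. (2012). Put $Q=8q$, and divide each side into groups of $Q$ vertices, with possibly one smaller group. Independently for each group, give its vertices distinct colors from $\{1,\dots,Q\}$ uniformly at random.

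The number of neighbors of a given vertex that have a given color is a sum of independent indicators, with mean at least $cd/Q$. It is smaller than $b:=cd/(2Q)$ with probability at most $e^{-cd/(8Q)}$. Each such event depends on at most $16d^2Q^2$ others. For large $C'$, the Lovász local lemma gives a coloring in which none of these events occurs.

Each color class has at most $\lceil N/Q\rceil\le m/2$ vertices on each side. Order each side cyclically by color, and let $\mathcal R$ and $\mathcal J$ consist of all cyclic intervals of length $m$. These families are balanced, and every interval contains a whole color class. Thus every block $R\times J$ has minimum degree at least $b$.

*Step 2: edge distribution.* Put $K=32e/c$ and $\eta=1/(2K)$. With high probability, the whole graph has the following two properties.

(i) For $1\le s\le\eta m$, any $s$ vertices on one side and $2s$ on the other span fewer than $bs$ edges.

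(ii) Any two sets of at least $\eta m/2$ vertices on opposite sides are joined by an edge.

Indeed, for large $C'$, the probability that (i) fails for a given $s$ is at most
$$2\big[(eN/s)^3(2esp/b)^b\big]^s\le2\big[(2eqK)^3(Ks/m)^{b-3}\big]^s\le2\cdot2^{-bs/2}.$$
The sum over $s$ tends to zero because $b\to\infty$. With $s=\lceil\eta m/2\rceil$, the probability that (ii) fails is at most
$$\big[(eN/s)^2e^{-ps}\big]^s\le\big[(4eq/\eta)^2e^{-\eta d/(4q)}\big]^s\to0.$$

*Step 3: expansion.* Let $S\subset R$. If $|S|\le\eta m$, then (i) and the minimum degree give $|\Gamma(S)\cap J|\ge2|S|$.

Otherwise, (ii) shows that $S'=J\setminus\Gamma(S)$ has fewer than $\eta m/2$ elements. By (i), it has at least $2|S'|$ neighbors in $R$, and none of them is in $S$. Thus $|S'|\le(m-|S|)/2$. In both cases (2) holds. ∎

### B.3 Proof of Theorem 4.4

*Part 1.* We split the hidden units into two blocks and bound their errors separately, as Hayashi & Sawada (2024) do for the partial concept bottleneck model. Restrict $w'$ to a bounded set of positive measure on which $\beta_r\gtrsim1$. By (9),
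$$\|P_E\Delta\|\le\|P_E(U_1B_1V_1^\top-X)\|+\|P_E(U_2B_2V_2^\top)\|.$$
Near almost every point, the polynomial map $(x,y)\mapsto P_E(xy^\top)$ has constant rank, which is at most $|E|$. Hence the first term is at most $\varepsilon/2$ on a bounded set of $(U_1,V_1)$ of volume $\gtrsim\varepsilon^{|E|}$.

For fixed bounded $V_2$, the second term is the norm of a bounded linear map of $U_2$, of rank at most $|E|$. It too is at most $\varepsilon/2$ on a set of volume $\gtrsim\varepsilon^{|E|}$. Therefore $2\lambda_E\le2|E|$.

*Part 2.* We may assume that $r\ge1$. Let $u$ be the row of $W_L$ that corresponds to the empty row. If $w\in\mathcal W_T$ and $\|\Delta\|\le\varepsilon$ with $\varepsilon$ small, then the $r$-th singular value of $W_{L-1}\cdots W_1$ is bounded below. Hence, given the other parameters, $u$ lies in a set of volume $\lesssim\varepsilon^r$.

The projection of $\{\|\Delta\|\le\varepsilon\}$ to the other parameters therefore has volume $\gtrsim\varepsilon^{-r}\psi(\varepsilon)$. Since $P_E\Delta$ does not depend on $u$, the product of this projection with the unit ball lies in $\mathcal W_{T+1}\cap\{\|P_E\Delta\|\le\varepsilon\}$. This proves the claim.

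*Part 3.* We have $a\cdot\xi-\|a\|^2/2\le\|\xi\|^2/2$. By (13),
$$\Pi_n(\|\Delta\|\le\varepsilon_n^\theta)\lesssim e^{\|\xi\|^2/2+\|\xi\|}\,\psi(\varepsilon_n^\theta)\,\varepsilon_n^{-2\lambda_E},$$
which tends to zero in probability.

*Part 4.* Add the missing position $(i,j)$ to $E$, and call the result $E'$. Its degrees are at most $d:=\lfloor H_1/2\rfloor$. We first show that $P_{E'}(UV^\top)$ has a bounded density under the prior. An algebraic analogue, for graphs of small degree relative to the dimension, appears in Kapon (2019).

The prior is at most a constant times the standard Gaussian density, so we may take $U$ and $V$ to be Gaussian. For $(k,l)\in E'$, let $\delta_{kl}$ be the distance from the row $v_l$ of $V$ to the span of $\{v_{l'}:l'<l,\ (k,l')\in E'\}$. Given $V$, the rows of $UV^\top$ are independent Gaussian vectors. Their restriction to $E'$ has density $\lesssim\prod_{(k,l)\in E'}\delta_{kl}^{-1}$.

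Given $v_1,\dots,v_{l-1}$, each $\delta_{kl}$ has a chi distribution with at least $H_1-d+1>d$ degrees of freedom. Its negative moments up to order $d$ are therefore bounded. By Hölder's inequality, the conditional expectation of $\prod_k\delta_{kl}^{-1}$ is bounded. Integrating over $v_N,\dots,v_1$ in this order shows that the density is bounded.

Next, let $V$ range near a matrix in which any $d$ or fewer rows are linearly independent. Then $U\mapsto P_E(UV^\top)$ is onto, with a bounded right inverse. Hence the volume in (13) is $\gtrsim\varepsilon_n^{|E|}$. Together with the bounded density, this gives
$$\Pi_n(|\Delta_{ij}|\le t_n)\lesssim t_n\,e^{\|\xi\|}\int_{\mathbb R^E}e^{a\cdot\xi-\|a\|^2/2}da\lesssim t_n\,e^{\|\xi\|^2/2+\|\xi\|},$$
which tends to zero in probability. ∎
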